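\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\renewcommand{\phi}{\varphi}
\renewcommand{\tilde}{\widetilde}

\title{Nonparametric Smoothness Estimation via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobolev inner products of probability densities can be estimated from
finitely many empirical Fourier coefficients. The main theorem of Singh, Du,
and P\'oczos (2016) bounds the variance of this estimator. We give a short
proof that rests on one observation: by Bessel's inequality, each row of the
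second moment matrix of the basis functions is no longer than the $L^2$ norm
of the density. Two applications of Cauchy--Schwarz then bound the variance.
The argument needs neither a Sobolev embedding nor bounded densities, and it
works in any uniformly bounded orthonormal basis. It yields the claimed mean
squared error rate at every smoothness, including the critical one. We also
show that the originally printed constants, and the printed multivariate
weights, have to be corrected.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sobolev norms, inner products, and distances describe how rough probability
densities are and how much they differ. They govern the difficulty of many
nonparametric problems, and their estimation has been studied for decades
\citep{bickel88,laurent97}. \citet{singh16} analyzed a particularly convenient
estimator $\hat S_n$ of the order-$s$ inner product of two densities in $D$
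dimensions. It uses $n$ samples from each density and Fourier frequencies up
to a cutoff $Z_n$. Their main result (their Theorem~2) is a bound of the form
\begin{equation}
\Var[\hat S_n] \le 2C_1 \frac{Z_n^{4s+D}}{n^2} + \frac{C_2}{n}.
\label{eq:original}
\end{equation}
Here $C_2$ is finite when both densities lie in $W^{2s,4}$, and in particular
when they have Sobolev smoothness $s' \ge 2s + D/4$. Their proof applies the
Efron--Stein inequality and estimates three double sums, using a discrete
convolution bound, fractional derivatives, and a Sobolev embedding.

The {\bf purpose of this paper} is to prove this bound by more elementary
means. We contribute the following.
\begin{enumerate}
\item
We bound the variance for all $D \ge 1$ and all real $s' \ge s \ge 0$, using
only the inequalities of Bessel and Cauchy--Schwarz. This gives the form
\eqref{eq:original} whenever $s' \ge 2s+D/4$. One further paragraph gives it
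for all densities in $W^{2s,4}$ (Section~\ref{sec:bounds} and
Appendix~\ref{app:variance}).
\item
We deduce the mean squared error rate $n^{\max\{8(s-s')/(4s'+D),\,-1\}}$ for
all $s' > s$. For $s' < 2s+D/4$ this rate does not follow from
\eqref{eq:original}, because $C_2$ may be infinite (Section~\ref{sec:bounds}).
\item
We show that the printed statement of \eqref{eq:original} needs repair: its
explicit constants fail, except possibly when $s=0$ and $D=1$, and its exponent
requires Euclidean weights in place of the printed product weights
(Section~\ref{sec:printed}). Our proof also covers product weights, with the
correct exponent, and other bases (Appendix~\ref{app:general}).
\end{enumerate}

\section{Problem setup and notation}
\label{sec:setup}

Give $\X = [-\pi,\pi]^D$ the uniform probability measure $\mu$. Densities and
$L^r$ norms are taken with respect to $\mu$, so the functions
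$\psi_z(x) = e^{-i\langle z,x\rangle}$, $z \in \Z^D$, are orthonormal. Write
$\tilde f(z) = \int f\psi_z\,d\mu$. For $s \ge 0$, set
\[
\langle f,g\rangle_{H^s}
 := \sum_{z\in\Z^D} |z|^{2s}\tilde f(z)\overline{\tilde g(z)},
\qquad
\|f\|_{H^s}^2 := \langle f,f\rangle_{H^s},
\qquad
H^s := \{f\in L^2 : \|f\|_{H^s}<\infty\},
\]
where $|z|$ is the Euclidean norm and $0^0=1$. Let $\Lambda f$ have Fourier
coefficients $|z|^{2s}\tilde f(z)$ at $z\ne0$, and $0$ at $z=0$. We put
$\|f\|_{W^{2s,4}} := \|\Lambda f\|_{L^4}$, which is $+\infty$ if
$\Lambda f\notin L^4$.\footnote{\citet{singh16} describe $W^{2s,4}$ only
informally. We give it the usual meaning of $2s$ derivatives in $L^4$.}

We observe independent samples $X_1,\dots,X_n\sim p$ and
$Y_1,\dots,Y_n\sim q$ from densities $p,q\in H^s$. The target is
$\langle p,q\rangle_{H^s}$. Squared norms and distances reduce to this case by
sample splitting.

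\section{Related work}
\label{sec:related}

The variance of a quadratic statistic splits into a part with coefficient
$n^{-2}$ and a part with coefficient $n^{-1}$ \citep{hoeffding48}. This
decomposition is standard for projection estimators
\citep{laurent96,laurent97}, and we start from it too. The difficulty lies in
the $n^{-1}$ part, which has the form $\int p|g|^2\,d\mu$ for a function $g$
depending on the cutoff. Table~\ref{tab:related} lists some treatments of it.

\begin{table}[ht]
\centering
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{52mm}|p{86mm}|}
\hline
Reference & Control of the $n^{-1}$ part \\
\hline
\citet{gine08}; \citet{schluttenhofer20} &
Supremum of the density, which is assumed finite \\
\hline
\citet{singh16} & Fractional derivatives and Sobolev embedding \\
\hline
\citet{singh18} &
Specific to the Fourier basis; logarithmic loss at $s'=2s+D/4$ \\
\hline
This paper & Bessel's inequality and one Cauchy--Schwarz step \\
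\hline
\end{tabular}}
\caption{Variance bounds for estimators of quadratic density functionals.}
\label{tab:related}
\end{table}

The proofs in the first row are short, but they do not cover our setting,
because densities in $H^{s'}$ can be unbounded when $s'\le D/2$. Recent work on
the sphere also assumes boundedness \citep{durastanti26}.

Apart from the original theorem, the closest result we know is Proposition~2
of \citet{singh18}. It allows general weights, and its $n^{-2}$ term agrees
with ours up to a factor of $2$. For Sobolev weights its $n^{-1}$ term contains
the factor $(\sum_{0<\|z\|_\infty\le Z_n}|z|^{8s-4s'})^{1/4}$, which is
unbounded at $s'=2s+D/4$. Section~5.3 of that paper explains that the argument
relies on the identity $\psi_y\psi_z=\psi_{y+z}$, and leaves other bases for
future work. Our main lemma does not use this identity.

One could also bound $\int p|g|^2\,d\mu$ by H\"older's inequality and then
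quote the critical embedding $H^{D/4}\subseteq L^4$ on the torus
\citep[see][]{benyi13}. That moves the work into the embedding theorem. Our
inequality \eqref{eq:linear} does the work directly, and the choice
$p\propto|g|^2$ in it recovers the embedding. Apart from its constant, that
inequality is not new: it is equivalent to a case of the extension by
\citet{stein56} of the inequalities of \citet{paley31} and \citet{pitt37}.
Inserting weights before applying Cauchy--Schwarz is likewise a classical
device, familiar from Hilbert's inequality \citep[Chapter~IX]{hlp52}. Our
contribution is to notice that, with this device, a single row bound controls
the whole variance.

\section{The estimator and motivation for our proof}
\label{sec:estimator}

Let $\hat p(z) = \frac1n\sum_{i}\psi_z(X_i)$ and
$\hat q(z) = \frac1n\sum_{i}\psi_z(Y_i)$. For an integer $Z_n\ge1$, the
estimator of \citet{singh16} is
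\[
\hat S_n := \sum_{\|z\|_\infty\le Z_n}|z|^{2s}\,\hat p(z)\overline{\hat q(z)}.
\]
The term $z=0$ is deterministic. List the other frequencies in the sum as
$\zeta_1,\dots,\zeta_N$, in order of nondecreasing Euclidean norm. The first
$k$ of them lie in the cube $\|z\|_\infty\le|\zeta_k|$, so
\begin{equation}
k\le(3|\zeta_k|)^D,
\qquad 1\le|\zeta_k|\le\sqrt D\,Z_n,
\qquad N\le(3Z_n)^D.
\label{eq:count}
\end{equation}
Abbreviate $\phi_k=\psi_{\zeta_k}$, $w_k=|\zeta_k|^{2s}$,
$a_k=\tilde p(\zeta_k)$, and $b_k=\tilde q(\zeta_k)$, and let
$\hat a_k,\hat b_k$ be the corresponding empirical coefficients. Then
$\hat S_n$ has the same variance as
\[
T:=\sum_{k=1}^N w_k\,\hat a_k\overline{\hat b_k}.
\]
This variance is determined by $a$, $b$, and the Hermitian second moment
matrices
\[
P_{jk}:=\int p\,\phi_j\overline{\phi_k}\,d\mu,
\qquad
Q_{jk}:=\int q\,\phi_j\overline{\phi_k}\,d\mu.
\]
Row $j$ of $P$ consists of the coefficients of the function $p\phi_j$ in the
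orthonormal family $(\phi_k)$. Since $|\phi_j|=1$, Bessel's inequality gives
{\bf the row bound}
\begin{equation}
\sum_k|P_{jk}|^2\le\|p\phi_j\|_{L^2}^2=\|p\|_{L^2}^2
\qquad\text{for every } j.
\label{eq:row}
\end{equation}
The same holds for columns, and for $Q$ with $q$ in place of $p$. Our main
lemma needs no other estimate on these matrices.

\section{Finite sample bounds}
\label{sec:bounds}

We treat the bias, the variance, and the mean squared error in turn. By
independence,
$\E[\hat p(z)\overline{\hat q(z)}]=\tilde p(z)\overline{\tilde q(z)}$, so the
bias comes only from the omitted frequencies. These satisfy
$|z|^{2s}\le Z_n^{2(s-s')}|z|^{2s'}$, and Cauchy--Schwarz gives Theorem~1 of
\citet{singh16}:

\begin{theorem}
\label{thm:bias}
{\bf (Bias bound)}
Let $s'>s$, $p,q\in H^{s'}$, and $C_B:=\|p\|_{H^{s'}}\|q\|_{H^{s'}}$. Then
\[
\big|\E[\hat S_n]-\langle p,q\rangle_{H^s}\big|\le C_BZ_n^{2(s-s')}.
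\]
\end{theorem}

The next theorem is the main result. Its proof is in
Appendix~\ref{app:variance}.

\begin{theorem}
\label{thm:variance}
{\bf (Variance bound)}
Let $s'\ge s$, $p,q\in H^{s'}$, and $\gamma:=\max\{4s+D/2-2s',\,0\}$. For all
$n,Z_n\ge1$,
\begin{equation}
\Var[\hat S_n]\le K_1\frac{Z_n^{4s+D}}{n^2}
 +\frac{\min\{K_2Z_n^{\gamma},\,K_3\}}{n},
\label{eq:variance}
\end{equation}
where
\begin{align*}
K_1&:=3^DD^{2s}\,\|p\|_{L^2}\|q\|_{L^2},\\
K_2&:=3^{1+D/2}D^{\gamma/2}
 \left(\|p\|_{L^2}\|q\|_{H^{s'}}^2+\|q\|_{L^2}\|p\|_{H^{s'}}^2\right),\\
K_3&:=25^D
 \left(\|p\|_{L^2}\|q\|_{W^{2s,4}}^2+\|q\|_{L^2}\|p\|_{W^{2s,4}}^2\right).
\end{align*}
In particular, a bound of the form \eqref{eq:original} holds with finite
constants, independent of $n$ and $Z_n$, if $s'\ge2s+D/4$ or if
$p,q\in W^{2s,4}$.
\end{theorem}

The constants $K_1$ and $K_2$ are always finite. We include $K_3$ only to cover
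every pair $p,q$ for which the original bound is finite. The convergence rate
does not need it.

\begin{corollary}
\label{cor:mse}
{\bf (Mean squared error bound)}
Let $s'>s$ and $p,q\in H^{s'}$. Then
\begin{equation}
\E\big[(\hat S_n-\langle p,q\rangle_{H^s})^2\big]
\le(C_B^2+K_2)Z_n^{4(s-s')}+(K_1+K_2)\frac{Z_n^{4s+D}}{n^2}+\frac{K_2}{n}.
\label{eq:mse}
\end{equation}
For $Z_n\asymp n^{2/(4s'+D)}$ and any fixed $L>0$,
\begin{equation}
\sup_{\|p\|_{H^{s'}},\,\|q\|_{H^{s'}}\le L}
\E\big[(\hat S_n-\langle p,q\rangle_{H^s})^2\big]
\asymp n^{\max\left\{\frac{8(s-s')}{4s'+D},\,-1\right\}}.
\label{eq:rate}
\end{equation}
\end{corollary}

\begin{proof}
Add the squared bias to the variance. If $\gamma=0$, this gives
\eqref{eq:mse}. If $\gamma>0$, use also
\[
\frac{Z_n^\gamma}{n}=Z_n^{2(s-s')}\cdot\frac{Z_n^{2s+D/2}}{n}
\le Z_n^{4(s-s')}+\frac{Z_n^{4s+D}}{n^2}.
\]
For the stated $Z_n$, both terms on the right have order
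$n^{8(s-s')/(4s'+D)}$. The constants are uniform, since
$\|p\|_{L^2}^2,\|q\|_{L^2}^2\le1+L^2$. For the lower bound in \eqref{eq:rate},
take $p=1$ and $q=1+\min\{1,L\}\cos x_1$. By the exact formula
\eqref{eq:uniform} below, the variance alone has order
$Z_n^{4s+D}/n^2+1/n$.
\end{proof}

\section{Connections to the original statement}
\label{sec:printed}

Theorem~\ref{thm:variance} departs from the printed theorem in its constants
and in its multivariate weights. We now show why. The constants printed in
\citet{singh16} are
\begin{align*}
C_1&=\frac{2^D\Gamma(4s+1)}{\Gamma(4s+D+1)}\|p\|_{L^2}\|q\|_{L^2},\\
C_2&=(\|p\|_{H^s}+\|q\|_{H^s})\|p\|_{W^{2s,4}}\|q\|_{W^{2s,4}}
 +\|p\|_{H^s}^4\|q\|_{H^s}^4,
\end{align*}
where, for $s=0$, we read the $W^{0,4}$ norm as the full $L^4$ norm. When
$p=1$, we have $a=0$, $P=I$, and $Q_{kk}=1$. For any weights, the identity
\eqref{eq:moment} of Appendix~\ref{app:variance} then becomes
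\begin{equation}
\Var[\hat S_n]=\frac1{n^2}\sum_kw_k^2+\frac{n-1}{n^2}\sum_kw_k^2|b_k|^2.
\label{eq:uniform}
\end{equation}
All of the counterexamples below have $p=1$.

{\bf The constants when $s>0$:}
Take $q=1+\cos(mx_1)$ and $Z_n=m$. Then $n\Var[\hat S_n]\to m^{4s}/2$, whereas
$C_2=0$. Adding the $L^4$ norm to the $W^{2s,4}$ pseudonorm would only give
$C_2=O(m^{3s})$, which is still too small for large $m$.

{\bf The constants when $s=0$:}
If $D\ge2$, take $q=1$ and $Z_n=n$. Then
$n^2\Var[\hat S_n]=(2n+1)^D-1\ge(2n)^D+4n$, while the printed constants allow
at most $(2n)^D+3n$. If $D=1$, we prove \eqref{eq:original} with the printed
$C_1$ and with $6C_2$ in place of $C_2$ (end of Appendix~\ref{app:variance}).
We have not determined whether the factor $6$ can be removed.

{\bf The weights:}
\citet{singh16} define the weights as $\prod_{j=1}^D|z_j|^{2s}$. These equal
$|z|^{2s}$ if $D=1$ or $s=0$. Otherwise $q=1$ gives
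$\Var[\hat S_n]\asymp Z_n^{(4s+1)D}/n^2$, and $Z_n=n$ violates
\eqref{eq:original} for any finite constants. We therefore use the Euclidean
norm, as do \citet{singh18}, and treat product weights in
Appendix~\ref{app:general}.

{\bf Finiteness of $C_2$:}
The hypothesis $p,q\in H^{s'}$ alone cannot give \eqref{eq:original} with finite
constants. If $s\le s'<2s$ and $c>0$ is small, then
$q=1+c\sum_{j\ge1}2^{-2sj}\cos(2^jx_1)$ is a density in
$H^{s'}\setminus H^{2s}$. For $Z_n=\lfloor n^{1/(4s+D)}\rfloor$, formula
\eqref{eq:uniform} gives $n\Var[\hat S_n]\to\infty$, whereas
\eqref{eq:original} would keep this quantity bounded.

\section{Conclusions and future work}

The variance bound for the Sobolev inner product estimator follows from the
row bound \eqref{eq:row}. The dimension enters only through the lattice point
count \eqref{eq:count}. The critical smoothness $2s+D/4$ appears because the
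$k$th frequency receives an extra weight $\sqrt k\asymp|\zeta_k|^{D/2}$.

We have not addressed the limit distributions in \citet{singh16}. It would be
interesting to know whether the row bound also shortens the analysis of their
studentized statistics, whose dimension grows with $n$.

\appendix

\section{Proof of Variance Bound}
\label{app:variance}

We keep the notation of Section~\ref{sec:estimator}. Indices run from $1$ to
$N$, and $\Var[T]=\E|T|^2-|\E T|^2$.

\begin{lemma}
\label{lem:main}
{\bf (General weights)}
For all densities $p,q\in L^2$ and all real $w_1,\dots,w_N$,
\[
\Var[T]\le\frac{\|p\|_{L^2}\|q\|_{L^2}}{n^2}\sum_kw_k^2
+\frac3n\sum_k\sqrt k\,w_k^2
 \left(\|p\|_{L^2}|b_k|^2+\|q\|_{L^2}|a_k|^2\right).
\]
\end{lemma}

\begin{proof}
Separating equal from distinct sample indices gives
$n\,\E[\hat a_j\overline{\hat a_k}]=P_{jk}+(n-1)a_j\overline{a_k}$, and
likewise for $\hat b$. Since the two samples are independent,
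\begin{align}
n^2\,\E|T|^2
&=\sum_{j,k}w_jw_k\big(P_{jk}+(n-1)a_j\overline{a_k}\big)
  \big(\overline{Q_{jk}}+(n-1)\overline{b_j}b_k\big)\notag\\
&=A+(n-1)(B_p+B_q)+(n-1)^2|\E T|^2,
\label{eq:moment}
\end{align}
where
\[
A=\sum_{j,k}w_jw_kP_{jk}\overline{Q_{jk}},\qquad
B_p=\int p\,\Big|\sum_kw_k\overline{b_k}\phi_k\Big|^2d\mu,\qquad
B_q=\int q\,\Big|\sum_kw_k\overline{a_k}\phi_k\Big|^2d\mu.
\]
Hence
\begin{equation}
\Var[T]\le\frac{A}{n^2}+\frac{B_p+B_q}{n}.
\label{eq:split}
\end{equation}

{\bf The term $A$.} By Cauchy--Schwarz and \eqref{eq:row},
\begin{equation}
A\le\Big(\sum_{j,k}w_j^2|P_{jk}|^2\Big)^{1/2}
    \Big(\sum_{j,k}w_k^2|Q_{jk}|^2\Big)^{1/2}
\le\|p\|_{L^2}\|q\|_{L^2}\sum_kw_k^2.
\label{eq:quadratic}
\end{equation}

{\bf The terms $B_p$ and $B_q$.} Let $c_1,\dots,c_N$ be complex numbers. We use
$|P_{jk}|=|P_{kj}|$, then Cauchy--Schwarz over the pairs $j\le k$, and finally
\eqref{eq:row} and $\sum_{j=1}^kj^{-1/2}\le2\sqrt k$:
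\begin{align}
\int p\,\Big|\sum_kc_k\phi_k\Big|^2d\mu
\le2\sum_{j\le k}|c_j||c_k||P_{jk}|
&\le2\Big(\sum_{j\le k}\sqrt j\,|c_j|^2|P_{jk}|^2\Big)^{1/2}
     \Big(\sum_{j\le k}\frac{|c_k|^2}{\sqrt j}\Big)^{1/2}\notag\\
&\le2\sqrt2\,\|p\|_{L^2}\sum_k\sqrt k\,|c_k|^2.
\label{eq:linear}
\end{align}
Taking $c_k=w_k\overline{b_k}$ bounds $B_p$, and $B_q$ is symmetric. As
$2\sqrt2<3$, the lemma follows from \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
By \eqref{eq:count},
\[
\sum_kw_k^2\le3^DD^{2s}Z_n^{4s+D},
\qquad
\sqrt k\,w_k^2\le3^{D/2}|\zeta_k|^{4s+D/2}
\le3^{D/2}(\sqrt D\,Z_n)^{\gamma}\,|\zeta_k|^{2s'}.
\]
Substituting into Lemma~\ref{lem:main} gives \eqref{eq:variance} with
$K_2Z_n^\gamma$. This is all that Corollary~\ref{cor:mse} uses.

{\bf The constant $K_3$.} Let $\Pi$ be the projection onto the frequencies
$\|z\|_\infty\le Z_n$. We claim that
\begin{equation}
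\|\Pi f\|_{L^4}\le5^D\|f\|_{L^4}\qquad\text{for all } f\in L^4.
\label{eq:riesz}
\end{equation}
This is a case of a theorem of \citet{riesz28}, and we include the classical
squaring argument \citep[see also][]{cotlar55}. Since $\Pi$ is continuous on
$L^4$, we may assume that $f$ is a trigonometric polynomial. Write $f=u+v$,
where $u$ has the frequencies with $z_1\ge m$ and $v$ those with $z_1<m$. The
frequencies of $u^2$ have $z_1\ge2m$ and those of $v^2$ have $z_1<2m$. Thus
$u^2\perp v^2$, and
\[
\|u\|_{L^4}^2\le\|u^2-v^2\|_{L^2}=\|f\,(2u-f)\|_{L^2}
\le\|f\|_{L^4}\big(2\|u\|_{L^4}+\|f\|_{L^4}\big).
\]
So $\|u\|_{L^4}\le(1+\sqrt2)\|f\|_{L^4}$. The projection onto $|z_1|\le Z_n$ is
a difference of two such maps, and so has norm less than $5$. Composing over
the $D$ coordinates proves \eqref{eq:riesz}. Now the sum inside $B_p$ is the
complex conjugate of $\Pi\Lambda q$, so Cauchy--Schwarz gives
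\[
B_p\le\|p\|_{L^2}\|\Pi\Lambda q\|_{L^4}^2
\le25^D\|p\|_{L^2}\|q\|_{W^{2s,4}}^2.
\]
Together with the symmetric bound on $B_q$, \eqref{eq:split}, and
\eqref{eq:quadratic}, this gives \eqref{eq:variance} with $K_3$.
\end{proof}

Finally, let $s=0$ and $D=1$, and let $C_1,C_2$ be the printed constants.
Inequality \eqref{eq:quadratic} reads $A\le C_1Z_n$. By H\"older's inequality,
\eqref{eq:riesz}, and $\|q\|_{L^4}\ge1$,
\[
B_p\le\|p\|_{L^4}\|\Pi q-1\|_{L^2}\|\Pi q-1\|_{L^4}
\le6\|p\|_{L^4}\|q\|_{L^2}\|q\|_{L^4}.
\]
Hence $B_p+B_q\le6C_2$, as claimed in Section~\ref{sec:printed}.

\section{Generalizations: Product Weights and Other Bases}
\label{app:general}

{\bf Product weights.}
Let $s>0$, and replace $|z|$ by $\rho(z):=\prod_j|z_j|$ in the definitions of
the Sobolev quantities and of $\hat S_n$. This is the printed convention of
\citet{singh16}. Frequencies with $\rho(z)=0$ contribute nothing, so we discard
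them and order the rest by $\rho$. The remaining frequencies satisfy
$\rho(z)\ge\|z\|_\infty\ge1$. Hence Theorem~\ref{thm:bias} and the count
$k\le(3\rho(\zeta_k))^D$ still hold. The only change in \eqref{eq:count} is
that the upper bound $\sqrt D\,Z_n$ becomes $Z_n^D$. The proof in
Appendix~\ref{app:variance} therefore gives
\[
\Var[\hat S_n]\le K_1\frac{Z_n^{(4s+1)D}}{n^2}
+\frac{\min\{K_2Z_n^{D\gamma},\,K_3\}}{n}.
\]
By Section~\ref{sec:printed}, the exponent $(4s+1)D$ cannot be lowered.

The exponent $4s+D$ is restored if the estimator sums only over the subset
$\{1\le\rho(z)\le Z_n\}$ of the cube. Then all of \eqref{eq:count} holds with
$\rho$ in place of $|\cdot|$, and every omitted frequency of nonzero weight has
$\rho(z)>Z_n$. So Theorem~\ref{thm:bias}, the bound \eqref{eq:variance} with
$K_2Z_n^\gamma$, and \eqref{eq:mse} hold as written. With this truncation, the
originally claimed upper bound on the rate holds for the printed functional and
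the printed smoothness class.

{\bf Other bases.}
Let $(\phi_k)_{k\ge1}$ be any orthonormal family on a measure space, with
$|\phi_k|\le M$. Put $a_k=\E\,\phi_k(X_1)$ and $b_k=\E\,\phi_k(Y_1)$. The row
bound, and hence Lemma~\ref{lem:main}, holds with $M\|p\|_{L^2}$ and
$M\|q\|_{L^2}$ in place of $\|p\|_{L^2}$ and $\|q\|_{L^2}$. Suppose that
$p,q\in L^2$ and $\sum_{k\ge1}k^{2s'/D}(|a_k|^2+|b_k|^2)<\infty$ for some
$s'>s$. With $w_k=k^{2s/D}$ and $N=Z_n^D$, we have
$\sum_{k\le N}w_k^2\le Z_n^{4s+D}$, and $\sqrt k\,w_k^2\le Z_n^\gamma k^{2s'/D}$
for $k\le N$. The arguments of Section~\ref{sec:bounds} then show that $T$
estimates $\sum_{k\ge1}w_ka_k\overline{b_k}$ with a mean squared error bound of
the form \eqref{eq:mse}.

\end{document}
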